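# Graph-based Semi-supervised Learning: A Cube-Root Law for Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based learners rely on affinities that are known only approximately. In this paper, we determine how far their solutions can move when every affinity is rescaled by a factor of at most $s$. With $n$ unlabeled points, Markov chain perturbation theory allows an amplification of order $n$. We show that the symmetry of the affinities rules this out for harmonic label propagation: no score moves by more than $0.53\,n^{1/3}\log s$, and the cube root is optimal. For Probabilistic Graph-based Pointwise Smoothness (PGP) with damping $\alpha$, the worst-case $\ell_1$ change is, up to absolute constants, $\min\{1,\kappa\log s\}$, where

$$\kappa=\min\Big\{\alpha^{-1/2},\ \ n^{1/3}\log^{2/3}\!\Big(2+\frac{1}{\alpha n^{2/3}}\Big),\ \ n\Big\}.$$

The upper bounds rest on a new dimension-free inequality for electrical networks.

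## 1. Introduction

A graph for semi-supervised learning is built from a chosen metric and a chosen bandwidth, so its weights should not be taken as exact. Consider a finite set of points $\mathcal X=\mathcal L\cup\mathcal U$, where $\mathcal L$ is labeled and the $n$ points of $\mathcal U$ are not. A symmetric matrix $W$ records their affinities. Following Fang et al. (2014), we call a symmetric matrix $\tilde W$ an *$s$-perturbation* of $W$ if

$$W_{ij}/s\le \tilde W_{ij}\le sW_{ij},\qquad\forall i,j. \tag{1}$$

For Gaussian affinities, this is an additive error in the squared distances.

Fang et al. (2014, Proposition 5) show that the class distribution $\pi_y$ learned by PGP then moves by $O(s^2-1)$ in $\ell_1$. Their statement does not specify the constant. Yet the constant decides how accurate a graph has to be, and the two standard ways of bounding it are both pessimistic.

**Damping: The norm-wise bound.** The Markov chain behind PGP restarts with probability at least $\alpha$ in each step. Norm-wise theory (Cho & Meyer, 2001) thus gives a constant of order $1/\alpha$. This says nothing about undamped methods such as Gaussian Random Fields (GRF) (Zhu et al., 2003).

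**Size: The entrywise bound.** Entrywise theory (O'Cinneide, 1993) needs no damping, and gives a constant of order $n$. If $W_{ij}$ and $W_{ji}$ may be perturbed separately, this order is attained by GRF on an unweighted path.

Neither bound uses the fact that $W$ and $\tilde W$ are both symmetric. We ask *how much robustness comes from symmetry*.

**Our approach.** We view the graph as an electrical network, and charge the sensitivity of a score to individual points. The charges obey two constraints, one from the variance of the score along a random walk and one from its spread. Together they bound the sum of the $3/2$-th powers of the charges by an absolute constant, on every graph.

**Our contributions.**

- We prove that GRF is Lipschitz in the $\ell_3$ norm of the pointwise log-affinity errors, with constant below $0.53$. This yields a cube-root law, which also holds for personalized PageRank (PPR).
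- We determine the worst-case robustness of PGP, up to absolute constants, simultaneously in $n$, $\alpha$ and $s$.
- We give optimal logarithmic bounds when the weights lie in a polynomial range.

Fig. 1 summarizes the results. Complete proofs are in the supplementary material at the end of the paper.

| Method | Standard bound | Arbitrary symmetric weights | Polynomial range, uniformly in $\alpha$ |
|---|---|---|---|
| GRF | $O(n)$ | $\Theta(n^{1/3})$ | $\Theta(\sqrt{\log n})$ |
| PGP | $O(\min\{1/\alpha,n\})$ | $\Theta(\kappa)$ | $\Theta(\log n)$ |

*Figure 1.* Worst-case change in the solution per unit of $\log s$.

## 2. Sensitivity Framework

We first express the three methods on a common network (Sect. 2.1), and then localize their sensitivity (Sect. 2.2).

### 2.1. Network Model

**Graph.** We identify points with their indices. The matrix $W$ is nonnegative with zero diagonal, $Z_i\triangleq\sum_jW_{ij}>0$, and $Q_{ij}\triangleq W_{ij}/Z_i$. For GRF and PGP, every unlabeled point is joined by a path to a labeled one. Fix a class $y$, and let $b_l=p(y|x_l)\in[0,1]$ for $l\in\mathcal L$, not all zero. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

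**Methods.** GRF returns the vector $F$ with $F=b$ on $\mathcal L$ and $F=QF$ on $\mathcal U$. The constraints of PGP (Fang et al., 2014, Eq. 11 and 13) say that $\pi_y=m/\|m\|_1$, where

$$m_l=Z_lb_l\quad(l\in\mathcal L),\qquad m_i=(1-\alpha)\sum_jm_jQ_{ji}\quad(i\in\mathcal U). \tag{2}$$

For PPR we take $\mathcal L=\emptyset$. The output from a seed $x$ is the distribution $\mathrm{pr}_x=\alpha\sum_{t\ge0}(1-\alpha)^t(Q^t)_{x\cdot}$.

**Networks.** A *network* has interior $\mathcal U$, a finite boundary $\mathcal B$ reachable from every interior point, and symmetric conductances $c_{ij}\ge0$. Write $(\Delta h)_i=\sum_jc_{ij}(h_i-h_j)$. A function $h$ is *harmonic* if $\Delta h=0$ on $\mathcal U$.

GRF is harmonic on the network with $c=W$ and $\mathcal B=\mathcal L$. The *damped network* also attaches to each $i\in\mathcal U$ a new boundary point $i^*$, with conductance $\beta Z_i$, where $\beta=\alpha/(1-\alpha)$. For $A\subseteq\mathcal U$, let $h^A$ be harmonic on the damped network, equal to $1$ on $\{i^*:i\in A\}$ and to $0$ on the rest of the boundary. When $\mathcal L=\emptyset$, we have $h^A_x=\mathrm{pr}_x(A)$.

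### 2.2. Pointwise Sensitivity Model

Fix a harmonic $h$ with values in $[0,1]$ and a probability distribution $\nu$ on $\mathcal U$. The quantity of interest is the score $\eta\triangleq\nu(h)=\sum_i\nu_ih_i$.

**Current.** Let $g\ge0$ solve $\Delta g=\nu$ on $\mathcal U$, with $g=0$ on $\mathcal B$. An *arc* $e=(i,j)$ is an edge with $g_i>g_j$. Its tail $i$ is always interior, and it carries the current $f_e=c_e(g_i-g_j)$. Let $I_e$ be the open interval between $h_i$ and $h_j$, and let $|\cdot|$ denote length.

DEFINITION 1 (POINTWISE SENSITIVITY): For $i\in\mathcal U$ and an interval $J$, let

$$T_i(x)=\sum_{e\text{ with tail }i}f_e\,\mathbf 1\{x\in I_e\},\qquad S_i(J)=\int_JT_i(x)\,dx. \tag{3}$$

The *sensitivity* of $i$ is $S_i=S_i([0,1])$. The *total sensitivity* is $S=\sum_iS_i=\sum_ef_e|I_e|$. ■

We pass from $W$ to $\tilde W$ along the path $W_{ij}(\tau)=W_{ij}^{1-\tau}\tilde W_{ij}^{\tau}$, $\tau\in[0,1]$, on their common support. A dot denotes a derivative in $\tau$, with boundary values held fixed.

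PROPOSITION 1 (REDUCTION):

(a) Suppose $|\dot c_{ij}|\le\varepsilon_ic_{ij}$ for all $i\in\mathcal U$ and all $j$. Then

$$|\nu(\dot h)|\le\sum_i\varepsilon_iS_i\qquad\text{and}\qquad|\nu(\dot h)|\le2n\eta\max_i\varepsilon_i.$$

(b) Suppose $|\nu(\dot h^A)|\le\lambda\,\nu(h^{\mathcal U})\log s$ for all $\tau$, $\nu$ and $A$. Then $\|\tilde\pi_y-\pi_y\|_1\le4(1+\lambda)\log s$. ■

Part (a) collects two classical facts. Part (b) shows why PGP is the harder case. Its output is normalized by $\nu(h^{\mathcal U})$, which can be as small as $\alpha$, so we need *relative* estimates for small scores.

## 3. Constraint-based Bounds

We now derive two constraints on the profiles $T_i$ and combine them. Everything in this section holds on an arbitrary network.

### 3.1. Variance and Spread Constraints

**Variance.** Along a random walk, $h$ is a bounded martingale. This limits how *long* the intervals $I_e$ can be.

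PROPOSITION 2 (VARIANCE): For every bounded interval $J\subset[0,\infty)$,

$$\sum_ef_e|I_e|^2\le\sum_{e=(i,j)}c_eg_i|I_e|^2\le\eta(1-\eta),\qquad\sum_ef_e|I_e\cap J|^2\le2\eta|J|. \tag{4}$$

■

**Spread.** The second constraint limits how *much* current a single point can send across a range of scores. It is the main step of our argument.

PROPOSITION 3 (SPREAD): For every $a>0$,

$$\sum_i\int_0^\infty T_i(x)^2dx\le\eta(1-\eta),\qquad\sum_i\int_a^\infty T_i(x)^2dx\le\frac{\eta^2}{a}. \tag{5}$$

■

To prove it, we lower a level set of $g$ from the source to the boundary, and follow the distribution of $h$ on the current that crosses it. Any two arcs with a common tail force this distribution to spread, by an amount that we can quantify. The total spread is bounded because $h\in[0,1]$.

### 3.2. Combining the Constraints

A profile with a large integral must be either wide or tall. Eq. 4 limits the first possibility, and Eq. 5 the second.

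PROPOSITION 4 (THREE-HALVES INEQUALITY): For every $a>0$,

$$\sum_{i\in\mathcal U}S_i^{3/2}\le\frac32\,\eta(1-\eta),\qquad\sum_{i\in\mathcal U}S_i([a,2a])^{3/2}\le\sqrt{9/2}\;\eta^{3/2}. \tag{6}$$

■

Neither bound involves the size, the degrees or the weights of the network.

### 3.3. Discussion: Comparison to Existing Work

First, entrywise bounds (O'Cinneide, 1993; Thiede et al., 2015) apply to general Markov chains. In that setting the factor $n$ is unavoidable. Take a unit path with an odd number $n$ of interior points, and end values $0$ and $1$. Multiplying only the rightward weights by $s$ moves the middle score from $1/2$ to $1/(1+s^{-(n+1)/2})$. For undirected networks, Guha (2026, Sect. 7.4) recently used forest weights to obtain ratio bounds under relative conductance errors. Ratio bounds must accommodate exponentially small scores, whereas our cube-root law concerns additive error.

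Second, the idea of playing spread against variance is due to Paterson et al. (2009). They used it to prove that $n$ blocks overhang a table by $O(n^{1/3})$. Their setting is a sequence of moves, each of which preserves the center of mass. A random walk on a graph revisits points, and the current leaving a point does not in general preserve the mean of $h$. The level-set argument of Proposition 3 removes the need for such a sequence. Its second inequality also localizes the estimate to a range of scores, as PGP requires.

Third, Chiclana (2026) combines a variance identity with an entropy estimate for $g$, in order to study hitting times. Proposition 7(a) below is that argument applied to our sum $S$.

Finally, work on certification and privacy for PageRank (Bojchevski & Günnemann, 2019; Epasto et al., 2022) inserts or deletes edges. Eq. 1 instead keeps the edges and changes all of their weights at once.

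## 4. Robustness Analysis

**Robustness of GRF and PPR.** Let $\varepsilon_i=\max_{j:W_{ij}>0}|\log(\tilde W_{ij}/W_{ij})|$ be the largest error at the point $i$.

PROPOSITION 5 (CUBE-ROOT LAW): Let $\tilde W$ be an $s$-perturbation of $W$. For every point $x$,

$$|\tilde F_x-F_x|\le\Big(\frac38\Big)^{2/3}\Big(\sum_{i\in\mathcal U}\varepsilon_i^3\Big)^{1/3}\le0.53\,n^{1/3}\log s, \tag{7}$$

$$\|\widetilde{\mathrm{pr}}_x-\mathrm{pr}_x\|_1\le\min\{1.05\,n^{1/3},\ \alpha^{-1/2}\}\log s. \tag{8}$$

■

Eq. 7 is a certificate that needs no computation on the graph. A binary prediction cannot flip when $|F_x-\frac12|$ exceeds the bound. The constant $(3/8)^{2/3}\approx0.520$ cannot be lowered below $0.5$, as one unlabeled point between two labeled ones shows.

**Robustness of PGP.** Applying Eq. 6 to dyadic ranges of scores gives the relative estimate needed in Proposition 1(b).

PROPOSITION 6 (ROBUSTNESS OF PGP): For every $\alpha\in(0,1)$ and every $s$-perturbation, $\|\tilde\pi_y-\pi_y\|_1=O(\kappa\log s)$, where

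$$\kappa=\min\Big\{\alpha^{-1/2},\ \ n^{1/3}\log^{2/3}\!\Big(2+\frac{1}{\alpha n^{2/3}}\Big),\ \ n\Big\}. \tag{9}$$

■

There are three regimes. For $\alpha\ge n^{-2/3}$, damping governs robustness, at the rate $\alpha^{-1/2}$. Below this threshold, symmetry takes over, and the dependence on $\alpha$ is only logarithmic. The entrywise rate $n$ is reached only when $\alpha$ is exponentially small in $n$.

**Moderate weights.** Let $\mathrm{vol}=\sum_{i\in\mathcal U}Z_i$, and let $w_{\min}$ be the smallest positive affinity. Let $\Gamma$ be the larger of the two values of $n\cdot\mathrm{vol}/w_{\min}$ for $W$ and $\tilde W$.

PROPOSITION 7 (MODERATE WEIGHTS): For every $s$-perturbation:

(a) $|\tilde F_x-F_x|\le\frac12\sqrt{1+\log\Gamma}\,\log s$ for all $x$.

(b) $\|\tilde\pi_y-\pi_y\|_1\le4(3+\log2\Gamma)\log s$ for all $\alpha\le\frac12$. ■

By a polynomial range of weights we mean that $\Gamma$ is bounded by a fixed power of $n$. On such graphs, PGP amplifies errors only logarithmically, however weak the damping is.

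## 5. Tightness

We now show that all of these rates are attained.

PROPOSITION 8 (LOWER BOUNDS): Let $n\ge7$, $\alpha\in(0,\frac12]$ and $s>1$. For each statement below, there is a graph with at most $n$ unlabeled points and at most two labeled points, and an $s$-perturbation of it, for which the statement holds.

(a) $|\tilde F_x-F_x|=\Omega(\min\{1,n^{1/3}\log s\})$ for some $x$.

(b) $\|\widetilde{\mathrm{pr}}_x-\mathrm{pr}_x\|_1=\Omega(\min\{1,\ n^{1/3}\log s,\ \alpha^{-1/2}\log s\})$ for some $x$.

(c) $\|\tilde\pi_y-\pi_y\|_1=\Omega(\min\{1,\kappa\log s\})$. ■

Since each of these distances is at most $2$, the upper and lower bounds match for every $s>1$. Part (a) also shows that the $\ell_3$ norm in Eq. 7 cannot be replaced by any $\ell_p$ norm with $p>3$.

The constructions use rapidly growing weights, which make an undirected graph simulate a counter that detects a small bias. Counters of this kind are standard in the coin problem (Braverman et al., 2021). For PGP, we place several counters in series, followed by a heavy edge that holds the walk until it is damped.

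PROPOSITION 9 (UNWEIGHTED GRAPHS): For arbitrarily large $n$, there are unweighted graphs with $O(n)$ points on which, for $s$ close enough to $1$, some $s$-perturbation changes:

(a) a GRF score by $\Omega(\sqrt{\log n}\,\log s)$;

(b) the PGP solution by $\Omega(\log n\,\log s)$, provided $\alpha$ is small enough. ■

## 6. Conclusion

We determined the worst-case effect of multiplicative affinity errors on GRF, PPR and PGP, up to absolute constants. For harmonic scores, symmetry lowers the amplification from $n$ to $n^{1/3}$. The normalization in PGP costs a further factor, which we identified for all graph sizes and all $\alpha\le\frac12$. The underlying three-halves inequality applies to the hitting probabilities of any finite reversible Markov chain.

---

## Supplementary Material: Proofs

For $l\in\mathcal B$, let $\omega_l=\sum_ic_{il}g_i$ be the current arriving at $l$. Since $\Delta$ is symmetric and $g$ vanishes on $\mathcal B$, every function $u$ satisfies

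$$\sum_{\{i,j\}}c_{ij}(g_i-g_j)(u_i-u_j)=\sum_{i\in\mathcal U}g_i(\Delta u)_i=\nu(u)-\omega(u). \tag{10}$$

Taking $u=1$ and $u=h$ shows that $\omega$ is a probability distribution with $\omega(h)=\eta$. Note also that if $g_i=0$ for some $i\in\mathcal U$, then $\nu_i=0$ and $g$ vanishes at every neighbor of $i$.

### Proof of Proposition 1

(a) Differentiating $\Delta h=0$ gives $\Delta\dot h=-\dot\Delta h$ on $\mathcal U$, and $\dot h=0$ on $\mathcal B$. By Eq. 10,

$$\nu(\dot h)=-\sum_ig_i(\dot\Delta h)_i=-\sum_{e=(i,j)}\dot c_e(g_i-g_j)(h_i-h_j).$$

Grouping the arcs by their tails proves the first bound.

For the second, we use the matrix-forest formula (Chaiken, 1982):

$$h_i=\frac{\sum_{\mathcal F}c(\mathcal F)\,h_{r(\mathcal F,i)}}{\sum_{\mathcal F}c(\mathcal F)}.$$

Here $\mathcal F$ ranges over the spanning forests with exactly one boundary point in each tree. The point $r(\mathcal F,i)$ is the boundary point in the tree of $i$, and $c(\mathcal F)$ is the product of the $n$ conductances in $\mathcal F$. All terms are nonnegative, so $|\dot h_i|\le2nh_i\max_j\varepsilon_j$.

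(b) Let $G$ be the inverse of the $\mathcal U\times\mathcal U$ block of $\Delta$ on the damped network. Put $u_i=m_i/Z_i$ and $\sigma_i=\sum_{l\in\mathcal L}W_{il}b_l$. Eq. 2 becomes

$$(1+\beta)Z_iu_i-\sum_{j\in\mathcal U}W_{ij}u_j=\sigma_i,\qquad i\in\mathcal U.$$

Thus $u=G\sigma$ on $\mathcal U$. Likewise, $h^A=G(\beta Z\mathbf 1_A)$ on $\mathcal U$. Since $G$ is symmetric, every $A\subseteq\mathcal X$ satisfies

$$m(A)=\sum_{l\in A\cap\mathcal L}Z_lb_l+\frac1\beta\sum_{i\in\mathcal U}\sigma_ih_i^{A\cap\mathcal U}.$$

Along the path, $|\dot Z_i|\le Z_i\log s$ and $|\dot\sigma_i|\le\sigma_i\log s$. Apply the hypothesis with $\nu$ proportional to the current value of $\sigma$ (it is not needed if $\sigma=0$). We get $|\dot m(A)|\le(1+\lambda)\,m(\mathcal X)\log s$, and hence $|\dot\pi_y(A)|\le2(1+\lambda)\log s$. Integrate in $\tau$, and use $\|\tilde\pi_y-\pi_y\|_1=2\max_A|\tilde\pi_y(A)-\pi_y(A)|$. □

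### Proof of Proposition 2

Let $\varphi(x)=\int_J(x-z)_+\,dz$, so that $0\le\varphi(x)\le|J|x$ for $x\ge0$. Apply Eq. 10 to $u=\varphi(h)$, and use $\Delta h=0$ on $\mathcal U$:

$$\omega(\varphi(h))-\nu(\varphi(h))=\sum_{i\in\mathcal U}g_i\sum_jc_{ij}\big[\varphi(h_j)-\varphi(h_i)-\varphi'(h_i)(h_j-h_i)\big].$$

Each bracket is nonnegative. For an arc $e=(i,j)$, it equals $\int_{I_e\cap J}|h_j-z|\,dz\ge\frac12|I_e\cap J|^2$.

The left side is at most $\eta|J|$. For $J=[0,1]$, it equals $\frac12(\omega(h^2)-\nu(h^2))\le\frac12(\eta-\eta^2)$. Both claims follow, since $f_e\le c_eg_i$. □

### Proof of Proposition 3

*Step 1: A moving distribution.* For an arc $e=(i,j)$ and $0<t<g_i$, define its position and speed by

$$x_e(t)=h_i+(h_j-h_i)\min\Big\{1,\frac{g_i-t}{g_i-g_j}\Big\},\qquad v_e=\frac{|I_e|}{g_i-g_j}.$$

Call $e$ *active* if $g_j<t<g_i$. For $t>0$ that is not a value of $g$, let

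$$\mu_t=\sum_{e\text{ active}}f_e\,\delta_{x_e(t)}+\sum_{i\in\mathcal U:\,g_i<t}\nu_i\,\delta_{h_i}.$$

As $t$ decreases through $g_i$, the atom $\nu_i$ and the arcs entering $i$ are replaced by the arcs leaving $i$. All of them are then located at $h_i$, and their total masses agree because $(\Delta g)_i=\nu_i$. Hence $\mu_t$ extends continuously to all $t>0$. For large $t$ it is the law of $h$ under $\nu$. As $t\downarrow0$, it tends to the law of $h$ under $\omega$.

*Step 2: Harmonicity.* Let $\psi$ be any nonincreasing real function. The set $\{g>t\}$ lies in $\mathcal U$, so $\sum_{i:g_i>t}\psi(h_i)(\Delta h)_i=0$. Subtracting this identity gives

$$\begin{aligned}D_t(\psi)&\triangleq\sum_{e=(i,j)\text{ active}}c_e(h_i-h_j)\,\psi(x_e(t))\\&=\sum_{e=(i,j)\text{ active}}c_e(h_i-h_j)\big[\psi(x_e(t))-\psi(h_i)\big]+\sum_{\{i,j\}:\,g_i,g_j>t}c_{ij}(h_i-h_j)\big[\psi(h_j)-\psi(h_i)\big].\end{aligned}$$

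Every term in the second line is nonnegative. An arc with both ends in $\{g>t\}$ has $x_e(t)=h_j$, and every arc has $c_e|I_e|=f_ev_e$. Therefore,

$$D_t(\psi)\ge\sum_{e=(i,j):\,g_i>t}f_ev_e\,\big|\psi(x_e(t))-\psi(h_i)\big|. \tag{11}$$

*Step 3: An energy.* For $x,z\ge0$, let $\Phi(x,z)=\min\{x,z,xz/a\}$ if $a>0$, and $\Phi(x,z)=\min\{x,z\}$ if $a=0$. The function

$$E(t)=\iint\Phi(x,z)\,d\mu_t(x)\,d\mu_t(z)$$

is continuous and piecewise polynomial. Let $H$ be the unit step function with $H(0)=\frac12$, and put

$$k(x,z)=\min\{z/a,1\}\;H\big(\max\{z,a\}-x\big),$$

where the first factor is read as $1$ if $a=0$. The function $k(\cdot,z)$ is nonincreasing, and it equals $H(z-\cdot)$ when $z>a$.

Along any affine path $(x(t),z(t))$, except at finitely many $t$,

$$\tfrac{d}{dt}\Phi(x,z)=k(x,z)\,x'+k(z,x)\,z'.$$

Off the lines $x=z$, $x=a$ and $z=a$, this is the ordinary chain rule. For a path inside $x=z$, both sides equal $x'$ above $a$ and $2xx'/a$ below $a$. For a path inside $x=a$, both sides equal $\mathbf 1\{z<a\}z'$. The line $z=a$ is symmetric.

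An active arc has $f_ex_e'(t)=c_e(h_i-h_j)$, and the other atoms of $\mu_t$ do not move. Hence, except at finitely many $t$,

$$E'(t)=2\int D_t\big(k(\cdot,z)\big)\,d\mu_t(z). \tag{12}$$

*Step 4: Pairs of arcs.* Let $e,e'$ be arcs with the same tail $i$, possibly equal. Put $J_{ee'}=I_e\cap I_{e'}\cap(a,\infty)$, and suppose that it is nonempty. The position $z=x_{e'}(t)$ lies in $J_{ee'}$ for a set of times of length $|J_{ee'}|/v_{e'}$, during which $e'$ is active.

At such a time, $z$ and $x_e(t)$ lie on the same side of $h_i$. Their distances from $h_i$ are $v_{e'}(g_i-t)<|I_e|$ and $\min\{v_e(g_i-t),|I_e|\}$, respectively. Thus $x_e(t)$ is beyond, at or short of $z$ according as $v_e$ is greater than, equal to or less than $v_{e'}$. That is,

$$\big|k(x_e(t),z)-k(h_i,z)\big|=H(v_e-v_{e'}).$$

Substitute Eq. 11 into Eq. 12. All terms are nonnegative, so we may keep only those just described. Integrating in $t$ and summing over ordered pairs with $J_{ee'}\ne\emptyset$,

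$$E(\infty)-E(0^+)\ge2\sum_i\sum_{e,e'\text{ with tail }i}f_ef_{e'}\frac{v_e}{v_{e'}}H(v_e-v_{e'})\,|J_{ee'}|.$$

We have $v_e/v_{e'}\ge1$ in every nonzero term, and $H(r)+H(-r)=1$. Consequently,

$$E(\infty)-E(0^+)\ge\sum_i\sum_{e,e'\text{ with tail }i}f_ef_{e'}|J_{ee'}|=\sum_i\int_a^\infty T_i(x)^2dx.$$

For $a>0$, the bounds $0\le\Phi\le xz/a$ give $E(\infty)-E(0^+)\le\eta^2/a$. For $a=0$, the bounds $xz\le\Phi\le x$ on $[0,1]^2$ give $E(\infty)-E(0^+)\le\eta-\eta^2$. □

### Proof of Proposition 4

Let $J$ be a closed interval, and let $z_i$ be the point of $J$ nearest to $h_i$. Put

$$P_i=\int_JT_i(x)^2dx,\qquad V_i=\int_J|x-z_i|\,T_i(x)\,dx=\frac12\sum_{e\text{ with tail }i}f_e|I_e\cap J|^2.$$

The last equality holds because each $I_e\cap J$ of positive length has $z_i$ as an endpoint.

We use a standard interpolation of Carlson type. For $r>0$, we have $1\le(1-|x-z_i|/r)_++|x-z_i|/r$. Multiply by $T_i$, integrate over $J$, and apply Cauchy–Schwarz to the first term:

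$$S_i(J)\le\sqrt{2rP_i/3}+V_i/r.$$

If $S_i(J)>0$, choosing $r=(6V_i^2/P_i)^{1/3}$ gives $S_i(J)^3\le\frac92P_iV_i$. By Cauchy–Schwarz again,

$$\sum_iS_i(J)^{3/2}\le\sqrt{9/2}\,\Big(\sum_iP_i\Big)^{1/2}\Big(\sum_iV_i\Big)^{1/2}.$$

For $J=[0,1]$, Eq. 5 and 4 bound the two sums by $\eta(1-\eta)$ and $\frac12\eta(1-\eta)$. For $J=[a,2a]$, they bound them by $\eta^2/a$ and $\eta a$. □

### Proof of Proposition 5

Labeled scores do not change, so let $x\in\mathcal U$ and $\nu=\delta_x$. At every $\tau$, Proposition 1(a), Hölder's inequality and Eq. 6 give

$$|\dot h_x|\le\Big(\sum_i\varepsilon_i^3\Big)^{1/3}\Big(\sum_iS_i^{3/2}\Big)^{2/3}\le\Big(\frac38\Big)^{2/3}\Big(\sum_i\varepsilon_i^3\Big)^{1/3}.$$

Integrating with $h=F$ proves Eq. 7. The same bound holds for $h=h^A$, since $|\dot Z_i|\le\varepsilon_iZ_i$. Maximizing over $A$ and doubling gives the first term of Eq. 8.

On the damped network, with any $\mathcal L$ and $\nu$, write $\bar\eta\triangleq\nu(h^{\mathcal U})=\omega(h^{\mathcal U})=\beta\sum_{i\in\mathcal U}Z_ig_i$. Then

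$$\sum_ef_e\le(1+\beta)\sum_{i\in\mathcal U}Z_ig_i=\bar\eta/\alpha. \tag{13}$$

By Cauchy–Schwarz and Eq. 4, $S^2\le\alpha^{-1}\eta(1-\eta)\le1/(4\alpha)$. This gives the second term of Eq. 8. □

### Proof of Proposition 6

Fix $\tau$, $\nu$ and $h=h^A$, so that $\eta\le\bar\eta$. By Proposition 1(b), it suffices to bound $|\nu(\dot h)|/(\bar\eta\log s)$ by a constant times each of the three terms in Eq. 9. By Proposition 1(a), this ratio is at most $\min\{S/\bar\eta,\,2n\}$, which already handles the third term.

*Small scores.* By Cauchy–Schwarz, Eq. 13 and Eq. 4, for every $a>0$,

$$\sum_iS_i([0,a])\le\sqrt{\bar\eta/\alpha}\,\sqrt{2\eta a}\le\bar\eta\sqrt{2a/\alpha}. \tag{14}$$

Taking $a=1$ handles the first term.

For the second term, put $r=1/(\alpha n^{2/3})$. If $r\le2$, then $\sqrt{2/\alpha}\le2n^{1/3}$, and we are done. Otherwise, let $K=\lceil\log_2r\rceil$. We need a bound of order $n^{1/3}K^{2/3}$. If $K>n$, the bound $2n$ suffices, so assume $K\le n$.

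Set $a_k=2^k/r$ and $J_k=[a_k,2a_k]$ for $0\le k<K$. These intervals cover $[a_0,1]$. By Eq. 14, the interval $[0,a_0]$ contributes at most $\sqrt2\,n^{1/3}\bar\eta$ to $S$.

*Points near $J_k$.* Let $J_k^+=(a_k/2,4a_k)$, and let $n_k$ count the points $i\in\mathcal U$ with $h_i\in J_k^+$. By Hölder's inequality and Eq. 6, these points contribute at most $(9n_k/2)^{1/3}\eta$ to $\sum_iS_i(J_k)$. Each point is counted for at most three values of $k$, so $\sum_kn_k^{1/3}\le(3n)^{1/3}K^{2/3}$.

*Points far from $J_k$.* Suppose the tail $i$ of $e$ has $h_i\notin J_k^+$, and $I_e$ meets $J_k$. Then $I_e$ contains $(a_k/2,a_k)$ or $(2a_k,4a_k)$. Hence

$$|I_e\cap J_k^+|^2\ge\big(a_k/2+|I_e\cap J_k|\big)^2\ge2a_k|I_e\cap J_k|.$$

By Eq. 4, these arcs contribute at most $2\eta|J_k^+|/(2a_k)=3.5\,\eta$.

Adding the three contributions,

$$S/\bar\eta\le\sqrt2\,n^{1/3}+(27/2)^{1/3}n^{1/3}K^{2/3}+3.5K=O(n^{1/3}K^{2/3}).\qquad□$$

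### Proof of Proposition 7

The function $\log(\mathrm{vol}/w_{\min})$ is convex in $\tau$, so $n\cdot\mathrm{vol}/w_{\min}\le\Gamma$ along the whole path. On either network, let $G$ be the inverse of the interior block of $\Delta$. By the maximum principle, $G_{ij}\le G_{jj}$. The latter is the effective resistance from $j$ to $\mathcal B$, which is at most the resistance $n/w_{\min}$ of a shortest path to $\mathcal L$. Therefore $g\le n/w_{\min}$ and $h^A\le\beta\Gamma$ on $\mathcal U$.

Call an arc an *exit* if its head is in $\mathcal B$, and *inner* otherwise. The exits carry total current $1$.

(a) We use $1-g_j/g_i\le\log(g_i/g_j)$ on inner arcs, then conservation of current, then Jensen's inequality:

$$\begin{aligned}\sum_{e=(i,j)}f_e\Big(1-\frac{g_j}{g_i}\Big)&\le1+\sum_i\nu_i\log g_i+\sum_{\text{exits }e=(i,j)}f_e\log\frac1{g_i}\\&\le1+\log\frac n{w_{\min}}+\log\sum_{\text{exits }e}c_e\ \le\ 1+\log\Gamma.\end{aligned}$$

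By Cauchy–Schwarz, $S^2$ is at most this sum times $\sum_ec_eg_i|I_e|^2$, and the latter is at most $\frac14$ by Eq. 4. Now integrate Proposition 1(a).

(b) Let $h=h^A$. On each component of the graph induced on $\mathcal U$, each of $g$ and $h$ is either positive or identically zero. A component on which one of them vanishes contributes nothing to $S$ or $\eta$, so we discard it. If nothing remains, then $S=0$. Otherwise, $\eta>0$.

Eq. 10 gives $\sum_ef_e(h_j-h_i)=0$. Hence $S=2\sum_ef_e(h_j-h_i)_+$. Define

$$\Theta_{ij}=c_{ij}(g_ih_j-g_jh_i),\qquad\ell_i=\log(g_i/h_i)\quad(i\in\mathcal U).$$

The function $\Theta$ is antisymmetric, and $\sum_j\Theta_{ij}=\nu_ih_i$ for $i\in\mathcal U$. Thus $\Theta$ sums to $\eta$ over the exits. On an exit, $f_e(h_j-h_i)_+\le c_eg_ih_j=\Theta_{ij}$.

On an inner arc with $h_j>h_i$, put $x=g_j/g_i$ and $z=h_i/h_j$. The inequalities

$$(1-x)(1-z)\le(1-\sqrt{xz})^2\le\tfrac14(1-xz)\log\tfrac1{xz}$$

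give $f_e(h_j-h_i)\le\frac14\Theta_{ij}(\ell_i-\ell_j)$. The right side is nonnegative on every edge inside $\mathcal U$. Summing by parts and applying Jensen's inequality twice,

$$\begin{aligned}\sum_{\{i,j\}\subseteq\mathcal U}\Theta_{ij}(\ell_i-\ell_j)&=\sum_i\nu_ih_i\ell_i-\sum_{\text{exits }(i,j)}\Theta_{ij}\ell_i\\&\le\eta\log\frac{\nu(g)}\eta+\eta\log\frac{\sum_{\text{exits}}c_{ij}h_ih_j}\eta\ \le\ 2\eta\log\frac{\beta\Gamma}\eta.\end{aligned}$$

The last step uses $\nu(g)\le n/w_{\min}$, $h_i\le\beta\Gamma$ and $\sum_{\text{exits}}c_{ij}h_j\le\beta\,\mathrm{vol}$.

Therefore $S\le\eta(2+\log(\beta\Gamma/\eta))$. This expression increases in $\eta$ on $(0,\beta\Gamma]$, and $\eta\le\bar\eta\le\beta\Gamma$. Moreover, $\bar\eta\ge\alpha$, because the walk steps from $i$ to $i^*$ with probability $\alpha$. As $\beta\le2\alpha$, we get $S\le\bar\eta(2+\log2\Gamma)$. Proposition 1 completes the proof. □

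### Proof of Proposition 8

*Simulating an acyclic chain.* Consider a Markov chain $q$ on states $0,\dots,N$, in which each transition leads to a later state or to a terminal. For every transition $i\to j$, set $W_{ij}=W_{ji}=R^iq_{ij}$. Each terminal is either a labeled point or a *trap*. A trap is an unlabeled point joined to a private unlabeled partner by an edge of weight $R^{N+1}$.

As $R\to\infty$, the row $Q_{i\cdot}$ tends to $q_{i\cdot}$ for each state $i$, and a trap becomes a closed class of two points. The linear systems that define our three methods are nonsingular in this limit (we use no traps for GRF), so their solutions converge.

If $q_{ij}/s\le\tilde q_{ij}\le sq_{ij}$ for all $i,j$, then the two graphs satisfy Eq. 1 for every $R$. It thus suffices to prove the bounds for the limiting chains.

*A counter.* Fix an integer $d\ge1$ and a bias $\delta\in[0,1)$ with $\delta d\le1$. Let $X_0=0$. While $|X_t|<d$, the value moves by $\pm1$ with probabilities $(1\pm\delta)/2$. Once it reaches $\pm d$, it stays there. After exactly $d^2$ steps, the counter *accepts* with probability $(d+X_{d^2})/(2d)$, and otherwise *rejects*.

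We merge this decision into the last step. The states are then the pairs $(X_t,t)$ with $t<d^2$, of which there are at most $3d^3$. Every transition probability lies between $1-\delta$ and $1+\delta$ times its unbiased value.

Let $M$ be the number of steps in which $X$ moves. Then $\mathbb EX_{d^2}=\delta\,\mathbb EM$ and $\mathbb EX_{d^2}^2\le(1+2\delta d)\,\mathbb EM\le3\,\mathbb EM$. On every run, either $X_{d^2}^2=d^2$ or $M=d^2$. Hence $d^2\le4\,\mathbb EM$, and the acceptance probability satisfies

$$p(0)=\tfrac12,\qquad p(\delta)\ge\tfrac12\big(1+\delta d/4\big). \tag{15}$$

We compare bias $0$ with $\delta=\min\{1-1/s,\,1/d\}$, which is an $s$-perturbation. Since $1-1/s\ge\frac12\min\{1,\log s\}$, every $K\ge1$ satisfies

$$K\delta d\ge\tfrac12\min\{1,\,Kd\log s\}. \tag{16}$$

(a) Take one counter with $d=\lfloor(n/3)^{1/3}\rfloor$. Acceptance and rejection lead to labeled points with $b=1$ and $b=0$. The score of the initial state is the acceptance probability, so Eq. 15 and 16 prove the claim.

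(b) Take $d=\lfloor\min\{(n/7)^{1/3},(2\alpha)^{-1/2}\}\rfloor\ge1$. Let acceptance and rejection lead to two traps, for at most $3d^3+4\le n$ points in total. From the initial state, the accepting trap has PPR mass $p\,(1-\alpha)^{d^2}$. As $(1-\alpha)^{d^2}\ge\frac12$, the claim follows in the same way.

(c) Let $K,d\ge1$ be integers with

$$5Kd^3\le n,\qquad\alpha d^22^K\le1. \tag{17}$$

State $0$ is a labeled point with $b=1$, and it leads into a series of $K$ counters. Acceptance leads to the next counter. Rejection leads to a labeled point with $b=0$. Acceptance in the last counter leads to a trap with probability $\theta\in(0,1]$, and otherwise counts as rejection. This extra coin is merged into the last step. There are at most $3Kd^3+2\le n$ unlabeled points.

Write $\rho=1-\alpha$. By Eq. 2, $m_i/m_0$ is the expected $\rho$-discounted number of visits to $i\in\mathcal U$ before rejection. The odds of the trap under $\pi_y$ are therefore

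$$\Lambda(p)=\frac{\theta\,p^K\rho^{Kd^2+1}/\alpha}{1+\sum_{k=0}^{K-1}p^kB_k},\qquad B_k=\sum_{t=kd^2+1}^{(k+1)d^2}\rho^t.$$

At $p=\frac12$, the denominator is at most $3d^2$. Also $\alpha Kd^2\le K2^{-K}\le\frac12$, so $\rho^{Kd^2+1}\ge\frac14$. By Eq. 17, $\Lambda(\frac12)\ge\theta/12$. We can thus choose $\theta$ so that $\Lambda(\frac12)=\frac1{12}$.

The numbers $p^kB_k$ decrease in $k$, so

$$\frac{\partial\log\Lambda}{\partial\log p}=K-\frac{\sum_kk\,p^kB_k}{1+\sum_kp^kB_k}\ge K-\frac{K-1}2\ge\frac K2.$$

By Eq. 15, $\Lambda(p(\delta))\ge\frac1{12}(1+\delta d/4)^{K/2}\ge\frac1{12}(1+K\delta d/10)$. By Eq. 16, the probability $\Lambda/(1+\Lambda)$ of the trap changes by $\Omega(\min\{1,Kd\log s\})$.

It remains to achieve $Kd=\Omega(\kappa)$. With $r=1/(\alpha n^{2/3})$, take

$$K=\max\big\{1,\lfloor\min\{\log_2r,\,n/5\}\rfloor\big\},\qquad d=\Big\lfloor\min\big\{(n/(5K))^{1/3},\,(\alpha2^K)^{-1/2}\big\}\Big\rfloor.$$

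We have $K\le n/5$ and $2^K\le\max\{2,r\}\le1/\alpha$. Hence $d\ge1$, and Eq. 17 holds.

- If $r<2$, then $K=1$ and $n^{1/3}>(2\alpha)^{-1/2}$. Thus $d=\Omega(\alpha^{-1/2})$.
- If $r\ge2$, then $\alpha2^K\le n^{-2/3}$, so $d=\Omega((n/K)^{1/3})$. Thus $Kd=\Omega(n^{1/3}K^{2/3})=\Omega(\min\{n^{1/3}\log^{2/3}(2+r),\,n\})$.

In both cases, $Kd=\Omega(\kappa)$. □

### Proof of Proposition 9

(a) Take a complete binary tree of odd depth $D$, with the leaves labeled. A leaf has $b=1$ if most turns on its path from the root are left turns, and $b=0$ otherwise. Give the left edges weight $s$ and the right edges weight $1/s$.

The score of the root is $\omega(b)$. Subtrees of equal height are identical networks, so the turns are independent under $\omega$. Suppose the two child subtrees of a point have effective conductance $C$ to the leaves. The current then splits in the ratio

$$(s^{-1}+C^{-1})^{-1}:(s+C^{-1})^{-1}.$$

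At $s=1$, we have $C\ge1$ by the recursion $C\mapsto2/(1+C^{-1})$, started from $C=\infty$. The left share equals $\frac12$ there, and its derivative in $s$ is $1/(2+2C^{-1})\ge\frac14$.

Each turn decides the majority with probability $\binom{D-1}{(D-1)/2}2^{1-D}=\Omega(D^{-1/2})$. The derivative of the score is therefore $\Omega(\sqrt D)$, and $n=2^D-1$.

(b) Take a unit path $0,1,\dots,K$, where $0$ is labeled with $b=1$. Join each of $1,\dots,K$ to a labeled point with $b=0$, by an edge of weight $s$. Attach to $K$ a *tail*, which is a unit path of $N$ further unlabeled points. At $s=1$ the graph is unweighted.

Eq. 2 is nonsingular at $\alpha=0$, so the derivative of $\pi_y$ in $s$ is continuous in $\alpha$ there. It suffices to treat $\alpha=0$. Then $u=m/Z$ is harmonic, and it is constant on the tail. Series and parallel reduction gives

$$\frac{u_k}{u_{k-1}}=\frac1{1+C_k},\qquad C_K=s,\qquad C_k=s+\frac{C_{k+1}}{1+C_{k+1}}.$$

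At $s=1$, induction shows that $C_k$ and $\partial_sC_k$ both lie in $[1,2]$. Each ratio thus lies in $[\frac13,\frac12]$, and its logarithmic derivative lies in $[-1,-\frac13]$.

Fix $N=\lceil1/u_K\rceil$, evaluated at $s=1$, so that $\log n=\Theta(K)$. The tail has mass $(2N-1)u_K\in[1,3]$ under $m$, with logarithmic derivative at most $-K/3$. The remaining mass is $1+(2+s)\sum_{k=1}^Ku_k\in[1,4]$, and its derivative is at most $\sum_{k\ge1}(1+3k)2^{-k}=7$ in absolute value. For large $K$, the probability of the tail under $\pi_y$ therefore has derivative $-\Omega(K)=-\Omega(\log n)$. □
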